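# A Proof of the Generalized Upper Bound Conjecture for Halfspaces, and Sharp Counts for Regularized Modified Basis Pursuit with Known Support

Claude

*Autonomous unpublished manuscript*

**Abstract**—Which $n\times m$ matrix lets regularized modified basis pursuit (reg-mod-BP) reconstruct the most signals exactly, when most of the active prior constraints are active on the same side? This question is an instance of the generalized upper bound conjecture of Eckhoff, Linhart and Welzl. We prove the halfspace form of that conjecture: $k$ generic halfspaces in $\mathbb R^d$ have no more vertices of level at most $\ell$ than the cyclic arrangement. This was known for $d\le4$, and up to a factor 2 in general. For reg-mod-BP with a known set of size $k>n\ge2$ that contains the support, we prove that the $n$ lowest cosine frequencies maximize, over all real matrices, every count of reconstructed constraint patterns whose weight is nonnegative and convex in the level. They also maximize the number of reconstructed patterns of level at most $\ell$ when $\ell<k/(n+1)$. For larger $\ell$ this unweighted statement, the spherical form of the conjecture, remains open.

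**Index Terms**—Compressive sensing, prior information, upper bound theorem, levels in arrangements

## I. INTRODUCTION

This work concerns the design of measurements for a signal whose support and values are approximately known. Lu and Vaswani [1], [2] introduced reg-mod-BP for this setting, which arises in recursive reconstruction [3]. They observed that a value estimate helps exact reconstruction when prior constraints are active with signs that suit the matrix. We ask how many sign patterns one matrix can suit.

For matrices in general position, the total number of such patterns does not depend on the matrix [4], [5]. The matrix matters when one sign is more likely than the other. The problem is then to count the faces of an arrangement that violate at most $\ell$ of its constraints, i.e. the faces of *level* at most $\ell$.

For $\ell=0$ the answer is McMullen's upper bound theorem [6]. Eckhoff [7], Linhart [8] and Welzl [9] conjectured, in slightly different forms, that the cyclic arrangement remains extremal up to the middle level. The conjecture has a form for affine halfspaces and a stronger form for hemispheres. Clarkson and Shor [10] found the order of growth in fixed dimension. The planar case is in [11], and Linhart proved the halfspace form for $d\le4$. Streltsova and Wagner [12] treated point sets with $d+4$ points. The best vertex bounds known to us in all dimensions are Wagner's [13], which lose a factor 2 for halfspaces and a factor 4 for hemispheres.

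We remove the factor 2. For hemispheres we prove the conjecture in summed form at all levels, and exactly at levels below $k/(d+2)$, in both cases for faces of every dimension. For vertices at the remaining levels we reduce the factor 4 to less than 2.

Sec. II sets up the problem and Sec. III states the reconstruction results. Sec. IV gives the bounds on levels behind them, and Sec. V gives a numerical comparison. Proofs are in the Appendix.

## II. REGULARIZED MODIFIED BASIS PURSUIT

Let $A$ be a real $n\times m$ matrix with columns $A_i$, and let $y=Ax$. We are given a set $T$ of size $k$, an estimate $\mu_T$, and $\rho>0$ with $\|x_T-\mu_T\|_\infty\le\rho$. Reg-mod-BP solves

$$\min_\beta\|\beta_{T^c}\|_1\quad\text{s.t.}\quad y=A\beta,\ \ \|\beta_T-\mu_T\|_\infty\le\rho. \tag{1}$$

We say that $x$ is *reconstructed* if it is the unique minimizer. Let $\Delta\triangleq\operatorname{supp}(x)\setminus T$ and $u\triangleq|\Delta|$.

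The *pattern* of $x$ is the vector $\sigma\in\{1,0,-1\}^T$ with $\sigma_i=\pm1$ if $x_i-\mu_i=\pm\rho$, and $\sigma_i=0$ otherwise. Its *level* is its number of entries $-1$. If the direction of each change is predicted in advance, we can flip coordinates so that the level counts the wrong predictions among the active constraints.

When $\Delta=\emptyset$ the optimal cost is zero. So $x$ is reconstructed if and only if

$$A_Th=0\ \text{ and }\ \sigma_ih_i\le0\ \ \forall i\in T\quad\Longrightarrow\quad h=0. \tag{2}$$

Let $N_A(s,l)$ be the number of patterns with $s$ zeros and level $l$ that satisfy (2). Let $N_A(s,\le\ell)\triangleq\sum_{l\le\ell}N_A(s,l)$.

The reference matrix is the low-pass cosine matrix

$$F_{r,i}\triangleq\cos\frac{r\pi(2i-1)}{2m},\qquad 0\le r<n,\quad 1\le i\le m.$$

Its row space consists of the polynomials of degree less than $n$, evaluated at the distinct nodes $\tau_i=\cos\frac{\pi(2i-1)}{2m}$. The hemispheres $\{w\in S^{n-1}:w'F_i\ge0\}$, $i\in T$, form the *cyclic arrangement*.

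For $0\le j\le d$ and $0\le\ell<k-d$, define

$$U^d_{j,\ell}\triangleq\binom{\ell+d-j}{\ell}\binom{k-d-\ell-1+j}{j},\qquad V_d(\ell)\triangleq\sum_{j=0}^dU^d_{\min(j,d-j),\ell}. \tag{3}$$

By Lemma 6, $V_d(\ell)$ is the number of vertices of level at most $\ell$ in the cyclic arrangement on $S^d$.

## III. EXACT RECONSTRUCTION

**Theorem 1 (Optimal Measurements):** Let $2\le n<k$ and $\Delta=\emptyset$. For every real $n\times m$ matrix $A$, every $s$, and every nonnegative convex function $\psi$ on $\{0,\dots,k-s\}$,

$$\sum_l\psi(l)N_A(s,l)\le\sum_l\psi(l)N_F(s,l). \tag{4}$$

Thus $F$ maximizes the probability of exact reconstruction whenever the probability of a pattern depends only on $(s,l)$ and is convex in $l$. The same $F$ works for every $T$.

For i.i.d. patterns this can also be deduced from McMullen's theorem, by averaging over deleted constraints. Theorem 1 covers, in addition, the weights $\psi(l)=\max(\ell+1-l,0)$, which give

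$$\sum_{t\le\ell}N_A(s,\le t)\le\sum_{t\le\ell}N_F(s,\le t)\qquad\text{for all }s,\ell.$$

This is the spherical conjecture summed once over the level. The next theorem concerns the unsummed counts.

**Theorem 2 (Patterns of Bounded Level):** Let $A$ be any real $n\times m$ matrix.

1) If $\Delta=\emptyset$, $2\le n<k$ and $(n+1)\ell<k$, then for every $s$,
$$N_A(s,\le\ell)\le N_F(s,\le\ell).$$

2) If $\Delta=\emptyset$, $2\le n<k$ and $\ell\le k-n$, then
$$N_A(n-1,\le\ell)\le\frac{k-n+1}{k-n+1-\ell}\,N_F(n-1,\le\ell).$$

3) Fix $\Delta\ne\emptyset$ and $\operatorname{sgn}(x_\Delta)$. Suppose that $d\triangleq n-u\ge1$ and $0\le\ell<k-d$. Then the reconstructed signals have at most $V_d(\ell)$ distinct patterns with $d$ zeros and level at most $\ell$.

The conjecture concerns $\ell\le(k-n)/2$, where the factor in part 2 is less than 2. In parts 2 and 3, the number of inactive constraints is the largest that allows reconstruction. Part 3 is only an upper bound; we do not identify an optimal matrix when $\Delta\neq\emptyset$.

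## IV. UPPER BOUNDS FOR LEVELS

Let $f_1,\dots,f_k$ be affine functions on $\mathbb R^d$, with $k>d\ge1$. Call them *generic* if any $d$ of their linear parts are independent and no $d+1$ of the functions have a common zero. A *vertex* $v$ is the common zero of a set $B_v$ of $d$ of them. Its level is $|\{i:f_i(v)<0\}|$.

Choose a linear function $c$ that takes distinct values at the vertices and is constant on no line of the arrangement. At each vertex,

$$c(w)-c(v)=\sum_{i\in B_v}\lambda_{v,i}f_i(w),\qquad\lambda_{v,i}\ne0. \tag{5}$$

The *index* of $v$ is the number of negative $\lambda_{v,i}$. Counting vertices by index and level is due to Mulmuley [14].

**Lemma 1:** For generic $f_i$, $0\le j\le d$ and $0\le\ell<k-d$, at most $\sum_{i\le j}U^d_{i,\ell}$ vertices have index at most $j$ and level at most $\ell$.

Wagner [13], extending Alon and Kalai [15], reduced the halfspace conjecture to this bound and proved it up to a factor 2 by multilinear algebra. We keep their ordering of the vertices by $c$. We use products of linear forms, as in polynomial proofs of two-families theorems [16]. The new step is to confine one of the two families of forms to $\ell+1$ variables.

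**Theorem 3 (Generalized Upper Bound Theorem for Halfspaces):** For $0\le\ell<k-d$, a generic arrangement of $k$ halfspaces in $\mathbb R^d$ has at most $V_d(\ell)$ vertices of level at most $\ell$. The bound is attained when $(d+2)\ell<k$.

Faces other than vertices need a bound for each index separately. A *state* is a pair $(S,D)$ of disjoint subsets of $\{1,\dots,k\}$. Its *weight* is the monomial $X^{|S|}Y^{|D|}Z^{k-|S|-|D|}$, and its polyhedron is

$$P(S,D)\triangleq\{w:\ f_i(w)=0\text{ for }i\in S,\quad f_i(w)\ge0\text{ for }i\notin S\cup D\}.$$

So the constraints in $D$ are dropped. Let $\Phi$ be the total weight of the states with $P(S,D)\neq\emptyset$. We write $\mathbf 1$ for $(X+Y+Z)^k$, the weight of all states. For a form $G(X,Y,Z)$ of degree $k$, define the coefficient

$$\Lambda^d_{j,l}(G)\triangleq[X^jY^l]\ G(X,Y,1-X-Y)\,(1-X)^{l+d-k}(1-Y)^{j-d-1}. \tag{6}$$

Note that $\Lambda^d_{j,l}(\mathbf 1)=U^d_{j,l}$, and that $\Lambda^d_{j,l}$ vanishes on multiples of $X^{j+1}$ or $Y^{l+1}$.

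**Lemma 2:** For generic $f_i$, $0\le j\le d$ and $0\le l<k-d$,
$$0\le\Lambda^d_{j,l}(\Phi)\le\Lambda^d_{j,l}(\mathbf 1).$$

The proof realizes $\Lambda^d_{j,l}(\Phi)$ as the dimension of a direct summand of a space of dimension $U^d_{j,l}$. It follows Stanley's use of face rings [17]. The ring is Alexander dual to an oriented matroid ideal of [18].

## V. NUMERICAL COMPARISON

Table I evaluates the bounds on $N_A(5,\le\ell)$ for $k=20$ and $n=6$. The entries come from formulas, not from simulation. For an i.i.d. Gaussian matrix, each of the $2\binom{20}{5}$ vertices has a binomial level with parameters $15$ and $1/2$.

| $\ell$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Gaussian matrix (mean) | 0.9 | 15.1 | 114.5 | 545.1 | 1836.7 |
| Cosine matrix $F$ | 272 | 992 | 2252 | 4072 | 6412 |
| Bound of Theorem 2 | 272 | 992 | 2252 | 5090 | 8743 |
| Factor 4 bound [13] | 1088 | 3968 | 9008 | 16288 | 25648 |

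TABLE I. Reconstructed patterns with five inactive constraints and level at most $\ell$.

## VI. CONCLUSIONS

We proved the generalized upper bound conjecture for halfspaces in every dimension. For reg-mod-BP with $T$ containing the support, low-pass cosine measurements are exactly optimal for all nonnegative convex weights, and for the count of patterns of level at most $\ell<k/(n+1)$.

We did not prove the spherical conjecture for $k/(n+1)\le\ell\le(k-n)/2$. Special cases of it are tied to the generalized lower bound theorem for polytopes [9]. All our results concern noiseless reconstruction and say nothing about the conditioning of $F$.

## VII. APPENDIX

### A. Key Lemmas

For $0\le i\le d$ and $0\le t\le k-d$, put
$$E^d_{i,t}\triangleq X^i(X+Z)^{d-i}\,Y^t(Y+Z)^{k-d-t}.$$
Let $\Phi^b$ be the total weight of the states whose polyhedron is nonempty and bounded.

**Lemma 3:** Let $0\le j\le d$ and $0\le l<k-d$.

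1) $\Lambda^d_{j,l}(E^d_{i,t})$ equals $1$ if $i=j$ and $t\le l$, and equals $0$ otherwise.
2) For generic $f_i$, $\Lambda^d_{j,l}(\Phi^b)=\Lambda^d_{d-j,l}(\Phi)$.

Call $A$ *generic* if any $n$ columns of $A_T$ are independent. The matrix $F$ is generic.

**Lemma 4:** Let $k>n$. For every $A$ there is a generic matrix that satisfies (2) for every pattern for which $A$ does. For generic $A$, the following are equivalent:

1) $\sigma$ satisfies (2);
2) $\sigma=\operatorname{sgn}(A_T'w)$ for some $w\ne0$;
3) some $w\ne0$ has $w'A_i=0$ where $\sigma_i=0$, and $\sigma_iw'A_i\ge0$ elsewhere on $T$.

Let $C(S,D)$ be the cone $P(S,D)$ formed with the linear functions $w'A_i$, $i\in T$. Let $\Psi_A$ be the total weight of the states with $C(S,D)\ne\{0\}$.

**Lemma 5:** Let $A$ be generic, $2\le n<k$ and $d=n-1$. There are numbers $\chi_{j,l}=\chi_{d-j,l}$, equal to zero unless $0\le j\le d$ and $0\le l<k-n$, such that

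$$\sum_{s,l}\big(N_F(s,l)-N_A(s,l)\big)\zeta^sz^l=(1-z)^2\sum_{j,l}\chi_{j,l}(\zeta+z)^j(1+\zeta)^{d-j}z^l. \tag{7}$$

Moreover, for $0\le j\le d/2$,

$$\chi_{j,l}-\chi_{j-1,l}=\Lambda^{n}_{j,l}(\mathbf 1-\Psi_A),\qquad 0\le l<k-n, \tag{8}$$

$$\chi_{j,l}-\chi_{j,l-1}=\Lambda^{d}_{j,l}(\mathbf 1-\Psi_A),\qquad 0\le l\le k-n. \tag{9}$$

**Lemma 6:** Let $k\ge n\ge2$.

1) If $A$ is generic and $(n+1)\ell<k$, there is a vector $\varphi$ such that $w'\varphi>0$ whenever $w\ne0$ and $A_T'w$ has at most $\ell$ negative entries. It can be chosen so that any $n$ columns of $[A_T\ \varphi]$ are independent.
2) $N_F(n-1,\le\ell)=V_{n-1}(\ell)$ for $\ell\le k-n$.

### B. Proof of Lemma 1 and Theorem 3

Let $e=k-d$. Take $e+1$ variables, split as $\xi\in\mathbb R^{\ell+1}$ and $\eta\in\mathbb R^{e-\ell}$. For each $i$, choose a linear form $h_i(\xi)$ and a linear form $g_i(\xi,\eta)$ such that

($*$) any $e+1$ of these forms with distinct indices, at most $\ell+1$ of them of type $h$, are linearly independent.

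Each determinant in ($*$) is a nonzero polynomial in the coefficients, so such a choice exists.

Let $v$ be a vertex of level at most $\ell$. Let $p_v\ne0$ solve the $e$ equations
$$h_i=0\ \text{ if }f_i(v)<0,\qquad g_i=0\ \text{ if }f_i(v)>0,$$
and define
$$G_v\triangleq\prod_{i\in B_v:\ \lambda_{v,i}>0}h_i\ \prod_{i\in B_v:\ \lambda_{v,i}<0}g_i.$$

By ($*$), each factor of $G_v$ is independent of the $e$ forms that define $p_v$. Hence $G_v(p_v)\ne0$.

If $\tilde v$ is another such vertex and $c(\tilde v)<c(v)$, then (5) gives an $i\in B_v$ with $\lambda_{v,i}f_i(\tilde v)<0$. The corresponding factor of $G_v$ vanishes at $p_{\tilde v}$. The matrix $[G_v(p_{\tilde v})]$ is therefore triangular with nonzero diagonal, so the $G_v$ are linearly independent.

If $v$ has index at most $j$, then $G_v$ is homogeneous of degree $d$ and has degree at most $j$ in $\eta$. There are exactly $U^d_{i,\ell}$ monomials of degree $i$ in $\eta$ and degree $d-i$ in $\xi$. This proves Lemma 1.

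Replacing $c$ by $-c$ changes index $i$ to $d-i$. Apply Lemma 1 to $c$ with $j=\lfloor d/2\rfloor$, and to $-c$ with $j=\lceil d/2\rceil-1$. Every vertex of level at most $\ell$ is counted once, and the two bounds add up to $V_d(\ell)$.

For attainment, apply Lemma 6 to $F$ with $n=d+1$, and restrict the functions $w'F_i$ to the hyperplane $w'\varphi=1$. ∎

### C. Proof of Lemma 2

**The ring.** Let $\Sigma$ be the nerve of the $2k$ halfspaces $\{f_i\ge0\}$ and $\{f_i\le0\}$. Its faces are the sets of halfspaces with a common point. Let $R$ be its face ring over $\mathbb C$, with corresponding variables $z_i^+$ and $z_i^-$. It is bigraded by minus-degree and plus-degree.

A point lies on at most $d$ of the hyperplanes, so every face has at most $k+d$ elements. Any $d$ halfspaces meet, so $R$ agrees with the polynomial ring in total degrees at most $d$.

We use Hochster's formula [19, Thm. 5.3.8]. It says that the local cohomology $H^p_{\mathfrak m}(R)$ vanishes in multidegree $\alpha$ unless $\alpha\le0$ and $\pi=\operatorname{supp}\alpha$ is a face. In that case it equals $\tilde H^{p-|\pi|-1}(\operatorname{lk}\pi)$.

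Suppose that $|\pi|<k$. Then for some $i$, neither halfspace of $f_i$ belongs to $\pi$. The halfspaces outside $\pi$ therefore cover the nonempty convex set $\bigcap\pi$, which is $\mathbb R^d$ if $\pi=\emptyset$. The link of $\pi$ is the nerve of this cover, so it is contractible. It follows that $H^p_{\mathfrak m}(R)_q=0$ for all $p$ and all total degrees $q>-k$. On $\mathcal X=\operatorname{Proj}R$ this gives

$$H^0(\mathcal X,\mathcal O(q))=R_q,\qquad H^p(\mathcal X,\mathcal O(q))=0\ \ (p>0),\qquad\text{for }q>-k. \tag{10}$$

**The global cohomology.** Choose $d+l$ linear forms in $z^-$ and $k-l-1$ linear forms in $z^+$. In each family let all maximal minors be nonzero; Vandermonde coefficients will do. Let $\mathcal K$ be the Koszul complex of these $k+d-1$ forms on $\mathcal X$, twisted by $\mathcal O(d)$.

The terms of $\mathcal K$ are sums of sheaves $\mathcal O(q)$ with $1-k\le q\le d$. By (10), its hypercohomology is the homology of the degree $d$ part of the Koszul complex over the polynomial ring. The forms are independent, so only $\mathbb H^0$ is nonzero. It is the degree $d$ part of a polynomial ring in $k-d-l$ minus-variables and $l+1$ plus-variables. Its component of minus-degree $j$ has dimension $U^d_{j,l}$.

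**The splitting.** The open sets $\mathcal X^+=\{z^+\ne0\}$ and $\mathcal X^-=\{z^-\ne0\}$ cover $\mathcal X$. A common zero of the forms in $\mathcal X^+\cap\mathcal X^-$ would have at least $d+l+1$ nonzero minus-coordinates and at least $k-l$ nonzero plus-coordinates. Its support would be a face with more than $k+d$ elements, which is impossible.

Hence $\mathcal K$ is exact on $\mathcal X^+\cap\mathcal X^-$. The Mayer–Vietoris sequence then gives, compatibly with minus-degree,

$$\mathbb H^p(\mathcal X,\mathcal K)=\mathbb H^p(\mathcal X^+,\mathcal K)\oplus\mathbb H^p(\mathcal X^-,\mathcal K).$$

So $\mathbb H^p(\mathcal X^+,\mathcal K)=0$ for $p\ne0$. The Euler characteristic of $\mathcal K$ on $\mathcal X^+$ in minus-degree $j$ therefore lies between $0$ and $U^d_{j,l}$. It remains to show that it equals $\Lambda^d_{j,l}(\Phi)$.

**The Euler characteristic.** Write $[Q]=1$ if the set $Q$ is nonempty, and $[Q]=0$ otherwise. For convex $Q$ and affine $f$,

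$$[Q\cap\{f\le0\}]=[Q]+[Q\cap\{f=0\}]-[Q\cap\{f\ge0\}]. \tag{11}$$

Let $X$ mark minus-degree and $1-Y$ mark plus-degree in the Hilbert series of $R$. After multiplication by $(1-X)^kY^k$, the series is a sum over faces in which each index contributes

- $(1-X)Y$ if neither of its halfspaces is used,
- $(1-X)(1-Y)$ if only the plus halfspace is used,
- $XY$ if only the minus halfspace is used,
- $X(1-Y)$ if both are used.

Eliminate the third case by (11), one index at a time. An equality then has weight $X$, a dropped constraint has weight $Y$, and an inequality has weight $1-X-Y$. The Hilbert series is thus

$$\frac{\Phi(X,Y,1-X-Y)}{(1-X)^k\,Y^k}.$$

The part of $R$ of minus-degree $i$ is a finitely generated graded $\mathbb C[z^+]$-module. For $r\geq1$, the series $Y^{-r}$ has Hilbert polynomial $\binom{q+r-1}{r-1}=[Y^{r-1}](1-Y)^{-q-1}$. So this module has Hilbert polynomial

$$\mathcal P_i(q)=[X^iY^{k-1}]\ \Phi(X,Y,1-X-Y)\,(1-X)^{-k}(1-Y)^{-q-1}.$$

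Cover $\mathcal X^+$ by the standard charts on which one plus-variable is nonzero. In minus-degree $i$ and plus-degree $q$, the Čech complex is that of this module on $\mathbb P^{k-1}$, twisted by $q$. Its cohomology is finite dimensional, with Euler characteristic $\mathcal P_i(q)$ for every integer $q$.

Summing over the terms of $\mathcal K$ gives

$$\sum_{a,b}(-1)^{a+b}\binom{d+l}{a}\binom{k-l-1}{b}\mathcal P_{j-a}(d-j-b).$$

Inside the coefficient, the sum over $a$ multiplies by $(1-X)^{d+l}$ and the sum over $b$ multiplies by $Y^{k-l-1}$. The result is (6) with $G=\Phi$. ∎

### D. Proofs of Lemmas 3–6

*Lemma 3.* Put $\alpha=j-i$ and $\beta=l-t$. The coefficient in part 1 is zero unless $\alpha,\beta\ge0$, and then it equals
$$[X^\alpha](1-X)^\beta\cdot[Y^\beta](1-Y)^{\alpha-1}.$$
This is 1 if $\alpha=0$. If $\alpha\ge1$, the first factor needs $\alpha\le\beta$ and the second needs $\beta\le\alpha-1$, so the product vanishes.

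For part 2, only sets $D$ with $|D|\le l$ matter. If $P(\emptyset,D)$ is nonempty, it is a simple polyhedron containing no line, and its faces correspond one-to-one to the nonempty $P(S,D)$. Choose a generic linear function that is bounded below and has compact sublevel sets on it. Every face has a unique minimizing vertex. A face has a maximizing vertex exactly when it is bounded.

Consider a vertex with $i$ descending edges, and put $W=Y^{|D|}Z^{k-d-|D|}$. The faces minimized there have total weight $X^i(X+Z)^{d-i}W$. The faces maximized there have total weight $X^{d-i}(X+Z)^iW$. Expand $W$ in the basis $Y^t(Y+Z)^{k-d-t}$ and apply part 1. ∎

*Lemma 4.* Condition (2) says that $A_T$ has no zero on a compact subset of the unit sphere. It therefore survives small perturbations. There are finitely many patterns, so the first claim follows.

By the theorem of the alternative, (2) holds if and only if the columns with $\sigma_i=0$ are independent and $\sigma=\operatorname{sgn}(A_T'w)$ for some $w$. Since $k>n$, this forces $w\ne0$. For generic $A$, a nonzero $w$ is orthogonal to at most $n-1$ columns, and these are independent. This gives 1) $\Leftrightarrow$ 2). It also lets us perturb a vector as in 3) to make the weak inequalities strict, so 2) $\Leftrightarrow$ 3). ∎

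*Lemma 5.* Identity (11) also holds for a closed convex cone $Q$ and linear $f$, with $[Q]$ now meaning $Q\ne\{0\}$, provided that $Q$ is not a line. Indeed, $Q\setminus\{0\}$ is then connected or empty.

For generic $A$, a cone defined by constraints on other columns is a line only when these constraints are exactly $n-1$ equalities and no inequalities. In that case the two sides of (11) differ by 1, whatever $A$ is.

Start from condition 3) of Lemma 4 and eliminate the minus signs one index at a time. We find that
$$\sum_{s,l}N_A(s,l)\zeta^sz^l-\Psi_A(\zeta+z,\ z,\ 1-z)$$
is the same for all generic $A$.

States with $|D|\ge k-n$ involve at most $n$ independent columns, so they contribute equally to $\Psi_A$ and $\Psi_F$. If $|D|<k-n$, then $C(\emptyset,D)$ is either $\{0\}$ or the cone over a simple $d$-polytope. In the second case its nonzero faces have total weight
$$Y^{|D|}Z^{k-d-|D|}\sum_j\nu_jX^j(X+Z)^{d-j},$$
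where $(\nu_j)$ is the $h$-vector of the polytope. By the Dehn–Sommerville relations, $\nu_j=\nu_{d-j}$. Since $k-d-|D|\ge2$, we can write

$$\Psi_F-\Psi_A=Z^2\sum_{j,l}\chi_{j,l}\,X^j(X+Z)^{d-j}\,Y^l(Y+Z)^{k-n-1-l} \tag{12}$$

with $\chi_{j,l}=\chi_{d-j,l}$. Substitution gives (7).

Now use $Z=(X+Z)-X=(Y+Z)-Y$. The form multiplying $\chi_{j,l}$ in (12) equals both
$$E^n_{j,l}-E^n_{j+1,l}-E^n_{j,l+1}+E^n_{j+1,l+1}\qquad\text{and}\qquad E^d_{j,l}-2E^d_{j,l+1}+E^d_{j,l+2}.$$
By Lemma 3, (8) and (9) hold with $\Psi_F$ in place of $\mathbf 1$.

If $|S|\le d/2$, the polynomial $\prod_{i\in S}(\tau-\tau_i)^2$ gives a nonzero point of $C(S,D)$ for $F$. So $\mathbf 1-\Psi_F$ is divisible by $X^{\lfloor d/2\rfloor+1}$, and $\Psi_F$ may be replaced by $\mathbf 1$ when $j\le d/2$. ∎

*Lemma 6.* The unit vectors $w$ for which $A_T'w$ has at most $\ell$ negative entries form a compact set. Suppose that its convex hull contains $0$. Take a minimal positively dependent subset $w_1,\dots,w_r$. Its span has dimension $r-1$, so $2\le r\le n+1$.

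If $A_i$ has a nonnegative inner product with all of $w_1,\dots,w_r$, then it is orthogonal to all of them. At most $n-r+1$ columns of $A_T$ have this property. Hence $k\le r\ell+n-r+1$. The right side is at most $(n+1)\ell$ if $\ell\ge1$, and at most $n-1$ if $\ell=0$. Both contradict the hypotheses. Strict separation gives $\varphi$, and a small perturbation gives the independence.

For part 2, put $d=n-1$ and $e=k-d$. A pattern with $d$ zeros is given by $d$ roots among the $k$ ordered nodes, together with an overall sign. The roots split the other $e$ nodes into $d+1$ possibly empty gaps of alternating sign. Depending on the overall sign, the number $\alpha$ of negative gaps is $\lfloor (d+1)/2\rfloor$ or $\lceil (d+1)/2\rceil$.

Permute the gaps so that the negative ones come first. The level is at most $\ell$ exactly when the $(\ell+1)$-th non-root is preceded by at least $\alpha$ roots. It is preceded by exactly $d-j$ roots in $\binom{\ell+d-j}{\ell}\binom{e-\ell-1+j}{j}=U^d_{j,\ell}$ cases. Summing over $j\le d-\alpha$ and over both overall signs gives $V_d(\ell)$. ∎

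### E. Proof of Theorem 1

Since $\psi\ge0$, Lemma 4 lets us assume that $A$ is generic. Choose constants $b_i$ such that the functions $f_i(w)=w'A_i+b_i$, $i\in T$, are generic on $\mathbb R^n$.

Suppose that $C(S,D)$ contains some $w_0\ne0$. The columns orthogonal to $w_0$ are independent, so the corresponding $f_i$ have a common zero. Adding large multiples of $w_0$ to it shows that $P(S,D)$ is nonempty and unbounded. If instead $C(S,D)=\{0\}$, then $P(S,D)$ is empty or bounded. Therefore
$$\mathbf 1-\Psi_A=(\mathbf 1-\Phi)+\Phi^b.$$

By (8) and Lemmas 2 and 3, for $j\le(n-1)/2$ and $0\le l<k-n$,
$$\chi_{j,l}-\chi_{j-1,l}=\Lambda^n_{j,l}(\mathbf 1-\Phi)+\Lambda^n_{n-j,l}(\Phi)\ge0.$$
Since $\chi_{-1,l}=0$ and $\chi_{j,l}=\chi_{n-1-j,l}$, every $\chi_{j,l}$ is nonnegative.

The coefficient of $\zeta^s$ in (7) is thus $(1-z)^2\sum_lq_lz^l$ with all $q_l\ge0$. Comparing degrees gives $q_l=0$ for $l>k-s-2$. The right side of (4) minus the left side equals
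$$\sum_lq_l\big(\psi(l)-2\psi(l+1)+\psi(l+2)\big)\ge0.\qquad∎$$

### F. Proof of Theorem 2

In parts 1 and 2 we may take $A$ generic, and we put $d=n-1$.

*Part 1.* Take $\varphi$ from Lemma 6. The functions $w'A_i$ are generic on the $d$-dimensional affine space $w'\varphi=1$. For $|D|\le\ell$, their polyhedron $P(S,D)$ is nonempty exactly when $C(S,D)\ne\{0\}$. So $\Phi\equiv\Psi_A$ modulo $Y^{\ell+1}$.

The hypotheses imply $\ell\le k-n$. By (9) and Lemma 2, $\chi_{j,l}\ge\chi_{j,l-1}$ for $l\le\ell$ and $j\le d/2$. By symmetry this holds for all $j$. Dividing (7) by $1-z$ gives
$$N_F(s,\le\ell)-N_A(s,\le\ell)=[\zeta^sz^\ell]\sum_{j,l}(\chi_{j,l}-\chi_{j,l-1})(\zeta+z)^j(1+\zeta)^{d-j}z^l.$$
Only terms with $l\le\ell$ contribute, so this is nonnegative.

*Part 2.* The patterns with $d$ zeros that satisfy (2) correspond to finitely many rays $w$. Each has $e=k-n+1$ nonzero entries.

Order $T$ uniformly at random as $i_1,\dots,i_k$, and let $\varphi=\sum_r\epsilon^rA_{i_r}$. For small $\epsilon>0$, on each of these rays $w'\varphi$ has the sign of the first nonzero entry of the pattern. Perturb $\varphi$ into general position without changing these signs.

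The rays with $w'\varphi>0$ are the vertices of a generic arrangement on the hyperplane $w'\varphi=1$. A ray of level $l$ is among them with probability $1-l/e$. Theorem 3 gives
$$\sum_{l\le\ell}(1-l/e)\,N_A(d,l)\le V_d(\ell).$$
The claim follows from $1-l/e\ge1-\ell/e$ and Lemma 6.

*Part 3.* Let $x$ be reconstructed, and suppose that the zero set $I$ of its pattern has size $d$. The square matrix $A_{I\cup\Delta}$ is invertible. Otherwise small steps in both directions along a null vector would be feasible, and one of them would not increase the cost.

Define $w$ by $A_I'w=0$ and $A_\Delta'w=\operatorname{sgn}(x_\Delta)$. For $i\in T\setminus I$, change $x_i$ by $-\epsilon\sigma_i$ and restore the data constraint using the coordinates in $I\cup\Delta$. For small $\epsilon>0$ this is feasible, and it changes the cost by $\epsilon\sigma_iw'A_i$. By uniqueness this change is positive, so $\sigma=\operatorname{sgn}(A_T'w)$.

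Consider the $k$ functions $w'A_i$ on the $d$-dimensional affine space $A_\Delta'w=\operatorname{sgn}(x_\Delta)$. Each pattern being counted is their sign vector at a point where exactly $d$ of them vanish, and these $d$ have independent linear parts. All such sign vectors persist under a small generic perturbation of the functions. Theorem 3 bounds their number by $V_d(\ell)$. ∎
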